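\documentclass[11pt]{article}
\usepackage{fullpage,parskip,booktabs}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xhdr}[1]{\noindent\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\SW}{\mathtt{SW}}
\newcommand{\wst}{\mathbf{w}^{\star}}
\newcommand{\wsw}{\mathbf{w}_{\mathtt{SW}}}
\newcommand{\west}{\mathbf{w}_{\mathtt{est}}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\uI}{\mathtt{u}\mathcal{I}}
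\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof of the Do-No-Harm Theorem\\
for Information Discrepancy in Strategic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bechavod, Podimata, Wu and Ziani characterized when a welfare-maximizing scoring
rule is guaranteed not to harm a group whose members learn the rule from their
peers. We prove this theorem from the definition of the game in about half a
page, for any number of groups. The proof uses Pythagoras' theorem, one
completed square and the Cauchy--Schwarz inequality. It does without the normal
equations, the diagonalization and the KKT conditions of the original. The same
argument gives their theorems on equal improvement, efficient effort and
accurate rules in a few lines each. It also shows that their corollary on
proportional costs is false as stated: with proportional costs, harm is ruled
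out exactly when the two groups' projections commute.
\end{abstract}

\section{Introduction}

A lender seldom publishes its scoring rule. Applicants must reconstruct it from
the scores of people they know, so different communities arrive at different
estimates and spend their effort differently. A rule chosen to raise the quality
of the population as a whole may then lower the quality of one community.

Bechavod, Podimata, Wu and Ziani~\cite{BPWZ} modeled this situation as a
Stackelberg game. Their do-no-harm theorem~\cite[Theorem~4.3]{BPWZ} says that a
group is safe from such a loss, whatever the ground truth, exactly when an
explicit matrix is positive semidefinite (PSD). Most of the work in their proof
goes into computing the equilibrium, for which they use general tools for least
squares and constrained optimization. The game is special enough that these
tools can be avoided.

\subsection{Our Work}

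We take the do-no-harm theorem as the main theorem of~\cite{BPWZ}. As that paper
does not single one out, we also prove the other three theorems of its main
text. None of our proofs invokes a result of~\cite{BPWZ}.

\xhdr{One Vector per Group.}
Peers' scores are produced by the deployed rule itself, so the agents'
least-squares problem has value zero and its solutions can be read off directly.
It follows that the improvement of group $g$ under a rule $\vw$ is
$\ip{\vv_g}{\vw}$ for an explicit vector $\vv_g$. The principal therefore plays
the direction of $\vv=\sum_g\vv_g$ (Sec.~\ref{sec:computation}).

\xhdr{Improvement Across Groups.}
Group $g$ is thus unharmed exactly when $\ip{\vv_g}{\vv}\ge0$. As a function of
the ground truth, $2\ip{\vv_g}{\vv}$ is the quadratic form of the matrix in the
theorem, and the theorem follows (Sec.~\ref{sec:harm}). The complete proof is
App.~\ref{app:computation} together with the first proof of App.~\ref{app:harm}.
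Table~\ref{tab:compare} compares it with the original. The other three theorems
are read from the same vectors (Secs.~\ref{sec:equal}--\ref{sec:accuracy}).

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}p{0.17\linewidth}p{0.46\linewidth}p{0.29\linewidth}@{}}
\toprule
Step & In \cite{BPWZ} & Here\\
\midrule
Agents' estimate & Normal equations, a proof by contradiction, and a lemma
proved by diagonalizing a sample matrix (Lemma~B.1) & Zero error and
Pythagoras\\[3pt]
Best response & Concavity and a first-order condition & A completed square
(equally short)\\[3pt]
Principal's rule & A lemma on optimization over ellipsoids, proved with a
Lagrangian and the KKT conditions (Lemma~B.2) & Cauchy--Schwarz\\[3pt]
PSD criterion & A chain of matrix transpositions and expansions, then
symmetrization & One identity, Eq.~\eqref{eq:form}\\
\bottomrule
\end{tabular}
\caption{The two proofs of the do-no-harm theorem, with everything they depend on.}
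\label{tab:compare}
\end{table}

\xhdr{Two Corrections.}
Corollary~4.4 of~\cite{BPWZ} asserts that proportional costs rule out harm. We
give a counterexample with identical costs and determine the correct condition
(Sec.~\ref{sec:harm}). We also show that the criterion for equal improvement
does not extend to three groups (Sec.~\ref{sec:equal}). Neither correction
affects the four theorems.

\subsection{Related Work}

Three lines of work bear on this note. The first concerns strategic agents with
partial information about the rule. The model, the four theorems and the
equilibrium formulas are due to~\cite{BPWZ}. So is the overall plan of solving
the game backwards and ending with a quadratic form, which we keep. Efthymiou,
Fedorova and Podimata~\cite{EFP} add fairness constraints to this model, and a
version of the vector $\vv$ appears in their welfare bounds. Avasarala, Wang and
Ziani~\cite{AWZ} study agents who receive noisy signals of the rule. We know of
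no proof of the do-no-harm theorem besides the original, so that is our point of
comparison.

The second line concerns linear rules that maximize improvement. Haghtalab,
Immorlica, Lucier and Wang~\cite{HILW} show that the best linear rule on the
visible features is a rescaled projection of the ground truth. Closest to our
argument, Shavit, Edelman and Axelrod~\cite[Section~3]{SEA} observe that under
quadratic costs the outcome of a single population is affine in the rule, and
obtain the best rule by normalizing its coefficient vector. Our treatment of the
principal is their observation applied to a sum of groups.

The third is classical linear algebra. That the shortest solution of a
consistent linear system is a projection belongs to the theory of the
pseudoinverse~\cite{Penrose}. Our corrected corollary is a variant of the known
fact that, for orthogonal projections $P$ and $Q$, the matrix $PQ+QP$ is PSD only
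if they commute; see~\cite{DDW} for its spectrum. We claim none of these tools
as new. Our contribution is the shorter derivation and the corrections.

\section{Model and Preliminaries}\label{sec:model}

We recall the game of~\cite{BPWZ}, with $m$ groups. An agent with features
$\vx\in\R^d$ has expected quality $\ip{\wst}{\vx}$, where $\wst$ is the
\emph{ground truth}. The initial features in group $g$ follow a distribution
whose support spans a subspace $\calS_g$, with orthogonal projection $\Pi_g$.
The group also has a symmetric positive definite \emph{cost matrix} $A_g$. All
norms are Euclidean.

The principal commits to a hidden rule $\vw\in\R^d$. Group $g$ observes peers
$\vx_{g,1},\dots,\vx_{g,N_g}$, which span $\calS_g$, and their scores
$\hat y_{g,i}=\ip{\vw}{\vx_{g,i}}$. Its estimate $\west(g)$ is the shortest
minimizer of the empirical error
\[
\vw'\mapsto\sum_{i=1}^{N_g}\bigl(\ip{\vw'}{\vx_{g,i}}-\hat y_{g,i}\bigr)^2 .
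\]
An agent of the group then moves from $\vx$ to the point $\hat\vx(\vx;g)$ that
maximizes, over $\vx'\in\R^d$,
\[
u(\vx,\vx';g)=\ip{\west(g)}{\vx'}-\tfrac12(\vx'-\vx)^\top A_g(\vx'-\vx).
\]
We will see that this point is unique and that the movement
$\Delta_g(\vw)=\hat\vx(\vx;g)-\vx$ does not depend on $\vx$.

\begin{definition}[Improvement]
The \emph{improvement} of group $g$ is $\calI_g(\vw)=\ip{\Delta_g(\vw)}{\wst}$.
The rule $\vw$ does \emph{no harm} to $g$ if $\calI_g(\vw)\ge0$. When
$\Pi_g\vw\ne0$, the \emph{per-unit improvement} is
$\uI_g(\vw)=\calI_g(\Pi_g\vw/\|\Pi_g\vw\|)$.
\end{definition}

The equilibrium rule $\wsw$ maximizes the social welfare
$\SW(\vw)=\sum_g\calI_g(\vw)$ over $\|\vw\|\le1$. If $\SW$ is identically zero,
we set $\wsw=0$.

\begin{remark}
We have added no hypothesis to those used in~\cite{BPWZ}. That the peers span
$\calS_g$ is assumed in the proof of their Lemma~3.1, and the best response is
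unconstrained in the proof of their Lemma~3.2. They exclude every $\wst$ for
which $\SW$ is identically zero. Under our convention all equilibrium
improvements vanish for such $\wst$, so the statements below about ``every
$\wst$'' mean the same with or without this exclusion.
\end{remark}

\section{Equilibrium Computation}\label{sec:computation}

This section describes the equilibrium through the vectors
\[
\vv_g=\Pi_gA_g^{-1}\wst\in\calS_g,
\qquad\qquad
\vv=\vv_1+\dots+\vv_m .
\]
The proofs are in App.~\ref{app:computation}. We begin with the agents.

\begin{lemma}\label{lem:agents}
For every rule $\vw$, we have $\Delta_g(\vw)=A_g^{-1}\Pi_g\vw$ and
$\calI_g(\vw)=\ip{\vv_g}{\vw}$.
\end{lemma}

So $\vv_g$ points toward the rule that is best for group $g$. The principal adds
these vectors and normalizes.

\begin{lemma}\label{lem:principal}
If $\vv\ne0$ then $\wsw=\vv/\|\vv\|$, and otherwise $\wsw=0$. In both cases there
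is a $\kappa>0$ such that $\wsw=\kappa\vv$ and
\begin{equation}\label{eq:key}
\calI_g(\wsw)=\kappa\,\ip{\vv_g}{\vv}\qquad\text{for all }g.
\end{equation}
\end{lemma}

\section{Equilibrium Analysis}\label{sec:analysis}

We now take the four theorems of~\cite{BPWZ} in their original order. The proofs
are in App.~\ref{app:analysis}.

\subsection{Do-No-Harm}\label{sec:harm}

By Eq.~\eqref{eq:key}, a group is harmed when its vector has negative inner
product with the sum. This can happen even if all costs are the same.

\begin{example}\label{ex:harm}
Let $d=m=2$ and $A_1=A_2=I$. Let $\calS_1$ and $\calS_2$ be the lines spanned by
$(1,0)$ and $(1,1)$, and let $\wst=(1,-5)$. Then $\vv_1=(1,0)$, $\vv_2=(-2,-2)$
and $\vv=(-1,-2)$. Hence $\calI_1(\wsw)=-1/\sqrt5<0$.
\end{example}

The main theorem says when no such ground truth exists. The case $m=2$
is~\cite[Theorem~4.3]{BPWZ}.

\begin{theorem}[Do-No-Harm]\label{thm:main}
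Fix a group $g$. The equilibrium rule does no harm to $g$ for every $\wst$ if and
only if the following matrix is PSD:
\[
M_g=\Bigl(\sum_{h=1}^mA_h^{-1}\Pi_h\Bigr)\Pi_gA_g^{-1}
+A_g^{-1}\Pi_g\Bigl(\sum_{h=1}^m\Pi_hA_h^{-1}\Bigr).
\]
\end{theorem}

If the subspaces are pairwise orthogonal, then $\ip{\vv_g}{\vv}=\|\vv_g\|^2$ and
no group is harmed, as in~\cite[Corollary~4.5]{BPWZ}. On the other hand,
Example~\ref{ex:harm} contradicts~\cite[Corollary~4.4]{BPWZ}, according to which
proportional costs suffice. The proof given there deduces that the quadratic
form of $\Pi_2\Pi_1$ is nonnegative from the nonnegativity of its eigenvalues.
That deduction fails because $\Pi_2\Pi_1$ need not be symmetric. Its symmetry is
exactly the missing condition.

\begin{corollary}\label{cor:proportional}
Let $m=2$ and $A_1=cA_2$ with $c>0$, and fix $g\in\{1,2\}$. The equilibrium rule
does no harm to $g$ for every $\wst$ if and only if $\Pi_1\Pi_2=\Pi_2\Pi_1$.
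\end{corollary}

The condition holds, for instance, when each group observes a subset of the
coordinates.

\subsection{Equal Improvement Across Groups}\label{sec:equal}

By Eq.~\eqref{eq:key}, two groups improve equally when $\vv_1-\vv_2$ is
orthogonal to $\vv_1+\vv_2$. The next theorem thus comes down to the fact that a
parallelogram has perpendicular diagonals exactly when it is a rhombus.

\begin{theorem}[{\cite[Theorem~4.9]{BPWZ}}]\label{thm:equal}
Let $m=2$. Then $\calI_1(\wsw)=\calI_2(\wsw)$ for every $\wst$ if and only if
$A_1^{-1}\Pi_1A_1^{-1}=A_2^{-1}\Pi_2A_2^{-1}$.
\end{theorem}

Appendix~C of~\cite{BPWZ} states the same criterion for any number of groups.
However, three vectors of equal length need not make equal angles with their
sum.

\begin{example}
Let $\Pi_1=\Pi_2=\operatorname{diag}(1,0)$, $\Pi_3=\operatorname{diag}(0,1)$, and
\[
A_1^{-1}=A_2^{-1}=\begin{bmatrix}1&1\\1&2\end{bmatrix},
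\qquad
A_3^{-1}=\begin{bmatrix}2&1\\1&1\end{bmatrix}.
\]
Each $A_g^{-1}\Pi_gA_g^{-1}$ is the all-ones matrix. Yet $\wst=(1,0)$ gives
$\vv_1=\vv_2=(1,0)$ and $\vv_3=(0,1)$, so the equilibrium improvements are
$2/\sqrt5$, $2/\sqrt5$ and $1/\sqrt5$.
\end{example}

\subsection{Efficient Effort Across Groups}\label{sec:unit}

A group spends its effort optimally when the part of the rule that it sees
points along its own vector.

\begin{theorem}[{\cite[Theorem~4.11]{BPWZ}}]\label{thm:unit}
Suppose that $\va=\vv_g/\|\vv_g\|$ and $\vb=\Pi_g\vv/\|\Pi_g\vv\|$ are defined.
Then $\wsw$ maximizes $\uI_g$ if and only if
$\ip{A_g^{-1}\va-A_g^{-1}\vb}{\wst}=0$. This in turn holds if and only if
$\va=\vb$.
\end{theorem}

The original statement has the same two denominators. The last sentence is a
small addition, as~\cite[Lemma~D.1]{BPWZ} gives $\va=\vb$ only as a sufficient
condition.

\subsection{Improvement Under Accurate Rules}\label{sec:accuracy}

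Finally, the principal may mix $\wsw$ with the accurate rule $\wst$. Group $g$
has \emph{decomposable cost} if $A_g$ maps each of $\calS_g$ and $\calS_g^\perp$
into itself. In that case its improvement under $\wst$ turns out to be twice the
cost that it pays.

\begin{theorem}[{\cite[Theorem~4.15]{BPWZ}}]\label{thm:accuracy}
If group $g$ has decomposable cost, then the rule $\wst$ does no harm to $g$. If
$\wsw$ also does no harm to $g$, then the same holds for every convex combination
of $\wst$ and $\wsw$.
\end{theorem}

\section{Conclusion}

The four theorems of~\cite{BPWZ} are statements about the vectors $\vv_g$ and
their sum, and those vectors can be found without calculus or spectral theory.
The same description shows that a difference in information, with no difference
in costs, is enough to cause harm.

Like the original, our argument relies on linear rules, quadratic costs and
exact peer scores. We have not revisited the overlap bound of~\cite{BPWZ}, whose
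proof is already a single use of Cauchy--Schwarz, or the results on a principal
who must learn the parameters.

\appendix

\section{Supplementary Material for Section~\ref{sec:computation}}
\label{app:computation}

\begin{proof}[Proof of Lemma~\ref{lem:agents}]
The rule $\vw$ has empirical error zero. So $\vw'$ minimizes the error exactly
when $\vw'-\vw$ is orthogonal to every peer, that is, to $\calS_g$. The minimizers
are therefore the vectors $\Pi_g\vw+\vt$ with $\vt\perp\calS_g$. By Pythagoras,
the unique shortest one is $\west(g)=\Pi_g\vw$.

Put $\Delta=A_g^{-1}\Pi_g\vw$. For every $\vz\ne0$,
\[
u(\vx,\vx+\Delta+\vz;g)-u(\vx,\vx+\Delta;g)
=\ip{\Pi_g\vw-A_g\Delta}{\vz}-\tfrac12\vz^\top A_g\vz
=-\tfrac12\vz^\top A_g\vz<0 .
\]
Hence $\vx+\Delta$ is the unique best response. Since $A_g^{-1}$ and $\Pi_g$ are
symmetric, $\calI_g(\vw)=\ip{A_g^{-1}\Pi_g\vw}{\wst}=\ip{\vw}{\vv_g}$.
\end{proof}

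\begin{proof}[Proof of Lemma~\ref{lem:principal}]
Summing Lemma~\ref{lem:agents} over the groups gives $\SW(\vw)=\ip{\vv}{\vw}$. If
$\vv\ne0$, then by Cauchy--Schwarz the unique maximizer on the unit ball is
$\vv/\|\vv\|$; take $\kappa=1/\|\vv\|$. If $\vv=0$, then $\wsw=0$ by convention;
take $\kappa=1$. Eq.~\eqref{eq:key} is Lemma~\ref{lem:agents} at $\vw=\kappa\vv$.
\end{proof}

\section{Supplementary Material for Section~\ref{sec:analysis}}
\label{app:analysis}

\subsection{Proofs from Subsection~\ref{sec:harm}}\label{app:harm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two summands of $M_g$ are transposes of each other, so $M_g$ is symmetric. By
the definitions of $\vv_g$ and $\vv$,
\begin{equation}\label{eq:form}
(\wst)^\top M_g\,\wst=\vv^\top\vv_g+\vv_g^\top\vv=2\ip{\vv_g}{\vv}.
\end{equation}
By Eq.~\eqref{eq:key}, this number has the same sign as $\calI_g(\wsw)$. So
$\calI_g(\wsw)\ge0$ for every $\wst$ if and only if $M_g$ is PSD.
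\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:proportional}]
By symmetry take $g=1$. As $\wst$ ranges over $\R^d$, so does $\vz=A_1^{-1}\wst$,
and we have $\vv_1=\Pi_1\vz$ and $\vv_2=c\,\Pi_2\vz$. By Eq.~\eqref{eq:key}, we
must decide when
\[
q(\vz)=\|\Pi_1\vz\|^2+c\,\ip{\Pi_2\Pi_1\vz}{\vz}
\]
is nonnegative everywhere. If the projections commute, then $\Pi_2\Pi_1$ is an
orthogonal projection and both terms are nonnegative.

Conversely, suppose $q\ge0$. For $\vs\in\calS_1$, $\vt\perp\calS_1$ and
$\lambda\in\R$, we have
$q(\vs+\lambda\vt)=q(\vs)+c\lambda\ip{\Pi_2\vs}{\vt}$. A nonnegative affine
function of $\lambda$ is constant, so $\ip{\Pi_2\vs}{\vt}=0$. Thus $\Pi_2$ maps
$\calS_1$ into itself, that is, $\Pi_2\Pi_1=\Pi_1\Pi_2\Pi_1$. The right side is
symmetric, so $\Pi_2\Pi_1$ equals its transpose $\Pi_1\Pi_2$.
\end{proof}

\subsection{Proofs from Subsections~\ref{sec:equal}--\ref{sec:accuracy}}

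\begin{proof}[Proof of Theorem~\ref{thm:equal}]
By Eq.~\eqref{eq:key}, the difference $\calI_1(\wsw)-\calI_2(\wsw)$ is a positive
multiple of
\[
\ip{\vv_1-\vv_2}{\vv_1+\vv_2}=\|\vv_1\|^2-\|\vv_2\|^2
=(\wst)^\top\bigl(A_1^{-1}\Pi_1A_1^{-1}-A_2^{-1}\Pi_2A_2^{-1}\bigr)\wst .
\]
The quadratic form of a symmetric matrix vanishes identically if and only if the
matrix is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
By Lemma~\ref{lem:agents}, $\uI_g(\vw)$ is the inner product of $\vv_g$ with the
unit vector $\Pi_g\vw/\|\Pi_g\vw\|$. By Cauchy--Schwarz it is at most $\|\vv_g\|$,
with equality exactly when that unit vector is $\va$, as it is for $\vw=\vv_g$.
For $\vw=\wsw$ the unit vector is $\vb$, so $\wsw$ is optimal if and only if
$\va=\vb$. Finally, since $\va-\vb\in\calS_g$,
\[
\ip{A_g^{-1}(\va-\vb)}{\wst}=\ip{\va-\vb}{\vv_g}=\|\vv_g\|-\uI_g(\wsw),
\]
which vanishes exactly when $\wsw$ is optimal.
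\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
The injective map $A_g$ sends $\calS_g$ into itself, hence onto itself. So
$\Delta=A_g^{-1}\Pi_g\wst$ lies in $\calS_g$, and
\[
\calI_g(\wst)=\ip{\Delta}{\wst}=\ip{\Delta}{\Pi_g\wst}=\ip{\Delta}{A_g\Delta}\ge0 .
\]
The claim about convex combinations follows because $\calI_g$ is linear, by
Lemma~\ref{lem:agents}.
\end{proof}

\end{document}
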